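# A Posterior Predictive Approach to Gaming Held-Out Tests of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models and contributed datasets are often vetted by a statistical test against $N$ held-out samples. Once the test is published, a model can be built specifically to pass it. We determine how much genuine training data this takes. On an alphabet of size $k$, learning the distribution well enough to pass all tests takes order $Nk$ samples. We show that any single test which accepts correct models can be passed, under every data distribution, with $O(N\sqrt k)$ samples when $k\le N^2$ and $O(N^2\log(ek/N^2))$ samples otherwise. We construct tests that force both bounds. We also give matching bounds for Gaussian means, for Hölder densities, and for collections of any number of tests. Our generator builds on the "more data is better" analysis of Clinton et al. for truthful data sharing: the evidence that held-out data can supply against a posterior prediction is bounded by the amount that data would improve the prediction.

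## 1 Introduction

The quality of synthetic data is usually judged by comparison with real data. A benchmark compares a generative model with a held-out sample, and a data marketplace compares a submission with the data of other contributors. In both cases the evaluator does not know the true distribution, and must use a test that accepts a correct submission whatever that distribution is.

However, the party being evaluated usually knows the test. Gulrajani et al. [4] call for benchmarks that cannot be won without generalizing. Axelrod et al. [2] show that a verifier who *knows* the distribution prevents all but slight inflation of a dataset. They leave open how much power a fabricator gains when the verifier only has samples, and whether much larger inflation then becomes possible. We study the quantitative question underlying both works:

> How much genuine training data can a published test with $N$ held-out samples force a generative model to have?

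**Our contributions.** We answer this question up to constant factors for discrete distributions, Gaussian means and Hölder densities. For data consisting of $b$-bit strings, $O(N^2b)$ samples suffice to pass any given test, with no assumption on the distribution. Passing by learning the distribution would take order $N2^b$ samples.

### 1.1 Overview of Contributions

**Model.** A generator receives $n$ samples from an unknown $P\in\mathcal P$ and outputs a model $Q\in\mathcal P$. A test sees all of $Q$ and $N$ fresh samples from $P$. The generator passes if, for every $P$, its rejection probability exceeds the test's false rejection rate by at most $\varepsilon$. Let $n^\star$ be the least $n$ for which every list of $J$ tests can be passed by one generator. We consider three classes:

- $\mathcal D_k$, all distributions on $[k]$.
- $\mathcal G_d=\{\mathcal N(\theta,I):\theta\in\mathbb R^d\}$.
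- $\mathcal H_{\beta,d}$, all densities $f$ on $[0,1]^d$ with $\|f-1\|_{C^\beta}\le 1/2$. The Hölder norm includes the supremum norm, and we treat $\beta,d$ as constants.

| Class | $n_1$ (one test) | $n_\infty$ (all tests) |
|---|---|---|
| $\mathcal D_k$, $k\le N^2$ | $N\sqrt k$ | $Nk$ |
| $\mathcal D_k$, $k>N^2$ | $N^2\log(ek/N^2)$ | $Nk$ |
| $\mathcal G_d$ | $N\sqrt d$ | $Nd$ |
| $\mathcal H_{\beta,d}$ | $N^{(4\beta+2d)/(4\beta+d)}$ | $N^{(2\beta+d)/(2\beta)}$ |

**Theorem 1.** *Let $\Psi=n_1+\min\{N\log J,\ n_\infty\}$. For each $\varepsilon\in(0,1)$ there are constants $c,C,N_0>0$ such that, for each class above and every $J\ge1$,*
$$c\,\Psi\le n^\star\le C\,\Psi .$$
*The lower bound assumes $N\ge N_0$, together with $k\ge N_0$ for $\mathcal D_k$ and $d\ge N_0$ for $\mathcal G_d$.*

**Key technical challenges.** The first challenge is that a test may adapt to the submitted model. Given $\mathcal N(\hat\theta,I)$, it can check the held-out mean in the direction of $\hat\theta$. At $\theta=0$ this rejects the sample mean unless $n\gtrsim Nd$. Accuracy in a fixed metric therefore does not explain the upper bound, and the generator must depend on the test.

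The second challenge is the logarithm for large alphabets. Quadratic statistics give lower bounds only up to order $N^2$. To go further, we need a test for which a single pair of held-out points checks knowledge that costs order $\log k$ samples to acquire.

**Our method and results.** In §2 we assume a known prior and output the posterior prediction at a suitable sample size. In §3 we remove the prior by a minimax argument. In §4 we construct the matching tests. These need only $O(n)$ synthetic points, and remain effective when the points are fabricated in an arbitrary, dependent way.

**Applications.** In §5 we draw consequences for benchmarks, sample amplification and data marketplaces.

### 1.2 Related Work

**Sample amplification.** Against a verifier who knows $P$, one can add $\Theta(n/\sqrt k)$ points to a discrete sample and $\Theta(n/\sqrt d)$ points to a Gaussian sample [2]. Axelrod et al. [3] treat further classes and obtain lower bounds by comparing Bayes risks. Bansal et al. [15] use linear structure to prove lower bounds for parities and stabilizer states. Our subspace test also uses linear structure, but has no knowledge of $P$.

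**Testing strategic forecasters.** Following Foster and Vohra [8], Sandroni [5] used the minimax theorem to show that a finite-horizon test which accepts the truth can be passed with no information. His forecaster may announce a dependent process. Restricting the admissible forecasts can restore testability [6, 7]. A generative model makes an i.i.d. forecast, and our results measure in samples how much this restriction helps the tester. Our use of minimax follows Sandroni.

**Fooling restricted distinguishers.** Distributions far from the truth can fool small discriminators [13]. Outcome indistinguishability [14] constructs predictors that fool prescribed families of tests, including tests that inspect the predictor or use several samples. For arbitrary tests, the standard sufficient condition is $\mathrm{KL}(P\|Q)\lesssim1/N$ (see, e.g., [20]), which leads to $n_\infty$. We know of no earlier matching bounds for a published test.

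**Conditioning removes dependence.** Our telescoping argument is a form of the pinning lemma [9, 10]. Versions of it appear in finite de Finetti theorems [11] and in stochastic localization [12]. We use a potential that combines the Bayes risk with uncertainty about the test. The quadratic statistic in §4 is of a standard type [16].

**Review of the mechanism of Clinton et al.** In [1], a submission is converted into a posterior prediction of the empirical CDF of other agents' data, and the agent pays the squared error. No manipulation improves on the posterior prediction. Moreover, one more genuine point lowers the expected loss by exactly the mean squared change it causes in that prediction. Clinton et al. use the positivity of these increments to reward data collection. We use their logarithmic analogue together with the fact that their sum is bounded.

## 2 Passing Tests in a Bayesian Setting

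**Setting.** Let $\mathcal P$ be a class of distributions on $\mathcal X$. The training data $X=(X_1,\dots,X_n)$ and held-out data $Z=(Z_1,\dots,Z_N)$ are i.i.d. from $P\in\mathcal P$. We extend $X$ to an infinite i.i.d. sequence for the analysis and write $X^t$ for its first $t$ points. All maps are measurable and logarithms are natural.

A *test* is a map $V:\mathcal P\times\mathcal X^N\to[0,1]$ giving the probability of rejection. Its *size* is
$$\alpha(V)=\sup_{Q\in\mathcal P}\ \mathbb E_{Z\sim Q^N}V(Q,Z).$$
A *generator* is a randomized map $G:\mathcal X^n\to\mathcal P$.

**Requirement.** We say that $G$ *$\varepsilon$-passes* $V$ if
$$\mathbb E_P\,V(G(X),Z)\le\alpha(V)+\varepsilon\qquad\text{for all }P\in\mathcal P .$$
Thus $n^\star$ is the least $n\ge1$ such that, for any $V_1,\dots,V_J$, some generator $\varepsilon$-passes each $V_j$.

In this section we only ask to pass on average, when the pair $(P,j)\in\mathcal P\times[J]$ is drawn from a known, finitely supported prior $\Pi$. The test index $j$ may be correlated with $P$. We assume that $\mathcal P$ is convex or is $\mathcal G_d$. Define
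$$Q_t=\mathbb E[P\mid X^t]\ \ \text{(convex case)},\qquad Q_t=\mathcal N(\mathbb E[\theta\mid X^t],I)\ \ \text{(Gaussian case)}.$$
The Bayes and minimax risks are
$$r_t=\mathbb E\,\mathrm{KL}(P\|Q_t),\qquad R_t=\inf_{\hat P:\mathcal X^t\to\mathcal P}\ \sup_{P\in\mathcal P}\ \mathbb E_P\,\mathrm{KL}(P\|\hat P).$$

### 2.1 Warm-up when $N=2$

Take $\mathcal P=\mathcal D_k$ and one test. Given $X^t$, each held-out point has law exactly $Q_t$. The only evidence against the model $Q_t$ is that the two points are dependent, since both carry information about $P$. This dependence is
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid X^t)\,\|\,Q_t^{2}\big)=I(X_{t+1};X_{t+2}\mid X^t)=r_t-r_{t+1}.$$
The right side is the "more is better" increment of [1] under logarithmic loss. These increments sum to at most $\log k$, so one of the first $n$ is at most $(\log k)/n$. At that $t$, no test has much power against $Q_t$, even if $Q_t$ is far from $P$.

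### 2.2 A General Generator

> **Algorithm 1: A stopped posterior prediction**
> 1. **Input parameters:** a prior $\Pi$ and sample sizes $n,N$.
> 2. Define $\Phi_t=Nr_t+H(j\mid X^t)$, where $H$ is conditional entropy.
> 3. Choose $t\in\{\lceil n/2\rceil,\dots,n\}$ minimizing $\Phi_t-\Phi_{t+N}$.
> 4. Return $Q_t$.

*Design intuition.* The algorithm stops where $N$ more points would teach it little about either the distribution or the test. The index $t$ depends on the prior and not on the observed data.

**Theoretical results.** Put
$$\Delta_n=\sqrt{\frac{N^2R_{\lceil n/2\rceil}+N\log J}{n}} .$$

**Theorem 2.** *Let $t$ be chosen by Algorithm 1. Given $(j,X^t)$, draw $\tilde Z\sim Q_t^N$. Then the laws of $(j,X^t,Z)$ and $(j,X^t,\tilde Z)$ are within total variation distance $\Delta_n$. In particular, for any tests, $\mathbb E[V_j(Q_t,Z)-\alpha(V_j)]\le\Delta_n$.*

## 3 A Prior Agnostic Generator

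Algorithm 1 needs the prior but does not need the tests. The minimax theorem gives a generator that needs the tests and has no prior.

**Theorem 3.** *Suppose that $\mathcal P$ is $\mathcal G_d$, or is convex and totally bounded in total variation. For any tests $V_1,\dots,V_J$ and any $\delta>0$, some generator with $n$ samples $(\Delta_n+\delta)$-passes every $V_j$.*

For comparison, an estimator with KL risk $R_n$ passes all tests with excess at most $\sqrt{NR_n/2}$, by Pinsker's inequality. For one test and a polynomial learning curve, Theorem 3 improves this by a factor of order $\sqrt{N/n}$. Taking the better of the two bounds gives the upper bound in Theorem 1 (Appendix B).

## 4 Tests That Are Hard to Pass

A *two-sample test* is a map $W:\mathcal X^m\times\mathcal X^N\to[0,1]$, with size $\sup_{Q\in\mathcal P}\mathbb E_{Q^{m+N}}W$. It induces the test $V(Q,z)=\mathbb E_{Y\sim Q^m}W(Y,z)$ of the same size. A *fabricator* is any randomized map from $X\in\mathcal X^n$ to $Y\in\mathcal X^m$. Sampling from a generator's output is a special case.

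**Theorem 4.** *For each $\delta\in(0,1)$ there are $c,C,N_0>0$ with the following property. Assume the restrictions on $N,k,d$ in Theorem 1, and let $1\le n\le c\Psi$ and $m\ge Cn$. Then there are $J$ two-sample tests of size at most $\delta$ such that every fabricator, under some $P\in\mathcal P$, is rejected by one of them with probability at least $1-\delta$.*

Taking $\delta<(1-\varepsilon)/2$ gives the lower bound in Theorem 1. We use two constructions. In both, $Z'$ and $Z''$ are disjoint parts of $Z$ with $N'=\lfloor N/2\rfloor$ points each.

### 4.1 Tests with Feature Maps

**Feature maps.** We use maps $\phi:\mathcal X\to\mathbb R^s$ of two kinds. The *Gaussian map* is $\phi(x)=(x_1,\dots,x_s)/\sqrt s$. A *cell map* has $\phi_i(x)=\xi(x)\mathbf 1\{x\in A_i\}$, for disjoint cells $A_1,\dots,A_s$ and a function $\xi$ with values in $\{-1,0,1\}$. We write $\bar Y,\bar Z,\bar Z',\bar Z''$ for sample averages of $\phi$.

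> **Algorithm 2: Feature-based tests**
> 1. **Input parameters:** a feature map $\phi$ and an amplitude $h$. Set $\omega=Nh^2/\sqrt s$.
> 2. **Quadratic test.** For a cell map, let $T$ be the inner product of the vectors of empirical cell frequencies of $Z'$ and $Z''$. For the Gaussian map, let $T=0$. Reject if $T\le\omega/s$ and $\langle\bar Z'-\bar Y,\bar Z''-\bar Y\rangle\ge h^2/(8s)$.
> 3. **Directional test indexed by $\sigma\in\{\pm1\}^s$.** Let $e=\operatorname{sign}(\bar Y-h\sigma/s)\in\{\pm1\}^s$. Reject if $\langle e,\bar Y-\bar Z\rangle\ge h/8$.

The directional tests account for the term $\min\{N\log J,n_\infty\}$. The quadratic test accounts for $n_1$, except on large alphabets.

### 4.2 A Test for Large Alphabets

Equip $\mathbb F_2^{2L}$ with the symplectic form $[v,w]=\sum_{i\le L}(v_iw_{L+i}+v_{L+i}w_i)$. A subspace $S$ is *Lagrangian* if $S=S^\perp$, in which case it has dimension $L$. Data points are pairs $(g,v)\in[M]\times\mathbb F_2^{2L}$, and we call $g$ the *group*. Two points $(g,v)$ and $(g',w)$ *conflict* if $g=g'$ and $[v,w]=1$.

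> **Algorithm 3: A subspace test**
> 1. **Input parameters:** integers $M,L,u$ and $a>0$. Set $p=1-(1-\frac1{2M})^{N'}$.
> 2. Let $C_t$ contain $(g,v)$ if at least $u$ of $Y_1,\dots,Y_t$ are in group $g$, or if $v$ is in the span of the vectors of those that are. Call $Y_t$ *redundant* if $Y_t\in C_{t-1}$.
> 3. Reject if at least $m/4$ points of $Y$ are redundant and at most $aN$ points of $Z$ are in $C_m$.
> 4. Let $B$ be the set of points that conflict with a point of $Z'$. Reject if at least $pm/16$ points of $Y$ are in $B$ and no point of $Z''$ is in $B$.
> 5. Otherwise accept.

*Design intuition.* Suppose each group is uniform on an unknown Lagrangian subspace, so genuine points never conflict. A fabricator that stays in the span of its training data produces too many redundant points. One that leaves the span almost always leaves the subspace too, and then conflicts with held-out points. The $N^2$ held-out pairs can check nearly $N^2$ groups, and each subspace takes about $L$ samples to learn.

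## 5 Applications

**1. Benchmarks for generative models.** On $b$-bit strings, any test can be passed with $O(N^2b)$ samples. Keeping the test's random seed secret does not help, since averaging over the seed gives another test. Passing need not involve learning the distribution. On an unbounded alphabet, by contrast, no amount of data suffices.

**Proposition 1.** *(a) If $n\le k$, every generator for $\mathcal D_k$ has $\mathbb E_P\,\mathrm{TV}(G(X),P)\ge1-3\sqrt{n/k}$ for some $P$.*

*(b) For each $\delta\in(0,1)$ and all large $N$, there is a single test for distributions on $\mathbb N$, of size at most $\delta+2^{1-N}$, with the following property. For every $n$, every generator with $n$ samples is rejected with probability at least $1-\delta$ under some $P$.*

**2. Sample amplification.** Theorems 3 and 4 answer the question of [2] about large inflation factors, for a verifier that is fixed in advance and has $N$ reference samples. If $n\ge Cn_1$, any such verifier can be passed with an output of any size $m$. If $n\le cn_1$, some verifier limits inflation to a constant factor.

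**3. Auditing a data marketplace.** Suppose a marketplace pays per point for submissions that pass a published audit of size $\alpha$ against $N$ trusted points. An agent with $Cn_1$ genuine points can submit arbitrarily many and be paid with probability at least $1-\alpha-\varepsilon$. This supports paying by a bounded predictive score, as in [1], instead of by audited quantity.

## 6 Conclusion

We determined the training data needed to pass published held-out tests for three standard classes and any number of tests. A posterior prediction is hard to reject whenever further data would improve it only slightly. This happens well before the prediction is accurate enough to pass all tests.

*Limitations.* The generator in Theorem 3 is not claimed to be computationally efficient. Our bounds match for fixed $\varepsilon$, and we do not determine the optimal dependence on $\varepsilon$. Theorem 4 does not address inflation factors close to one.

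## A Results and proofs omitted from Section 2

**Lemma 1.** *The sequence $r_t$ is nonincreasing, $r_t\le R_t$, and $I(P;Z\mid X^t)\ge Nr_{t+N}$.*

*Proof.* In both cases $Q_t$ minimizes $\mathbb E[\mathrm{KL}(P\|Q)\mid X^t]$ over $Q\in\mathcal P$. This gives the first two claims.

In the convex case $r_t=I(P;X_{t+1}\mid X^t)$. By the chain rule,
$$I(P;Z\mid X^t)=\sum_{i=0}^{N-1}r_{t+i}\ge Nr_{t+N}.$$
In the Gaussian case the sample mean is sufficient, so $r_t=\mathrm{mmse}(t)/2$ in the notation of Lemma 6. That lemma gives
$$I(P;Z\mid X^t)=\tfrac12\int_t^{t+N}\mathrm{mmse}(x)\,dx\ge Nr_{t+N}.\qquad\square$$

**Proof of Theorem 2.** Let $D_t$ be the KL divergence from the law of $(j,X^t,Z)$ to that of $(j,X^t,\tilde Z)$. All terms below are finite because $\Pi$ is finitely supported. Splitting the log-likelihood ratios gives
$$D_t=I(j;Z\mid X^t)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid X^t)\|Q_t^N\big),$$
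$$Nr_t=I(P;Z\mid X^t)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid X^t)\|Q_t^N\big).$$
Since $(j,X^t,Z)$ has the law of $(j,X^{t+N})$, we have $I(j;Z\mid X^t)=H(j\mid X^t)-H(j\mid X^{t+N})$. Lemma 1 now yields
$$D_t\le\Phi_t-\Phi_{t+N}.$$

Put $t_0=\lceil n/2\rceil$. The sequence $\Phi_t$ is nonnegative and nonincreasing, so
$$\sum_{t=t_0}^n(\Phi_t-\Phi_{t+N})\le N\Phi_{t_0}\le N^2R_{t_0}+N\log J .$$
The sum has at least $n/2$ terms. The chosen $t$ therefore has $D_t\le2\Delta_n^2$, and Pinsker's inequality gives the first claim. The second follows because $\mathbb E[V_j(Q_t,\tilde Z)\mid j,X^t]\le\alpha(V_j)$. $\square$

## B Proofs omitted from Section 3

**Proof of Theorem 3.** We first reduce to finitely many outputs. We claim there are maps $q_1,\dots,q_K:\mathcal X^{t_0}\to\mathcal P$ such that, for every finitely supported prior and every $t\in\{t_0,\dots,n\}$,
$$\mathbb E\min_i\mathrm{TV}\big(q_i(X^{t_0})^N,Q_t^N\big)\le\delta.\tag{1}$$
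For a totally bounded class, take constant maps forming a $(\delta/N)$-net.

For $\mathcal G_d$, let $\hat\theta$ be the mean of $X^{t_0}$. For every prior,
$$\mathbb E\|\mathbb E[\theta\mid X^t]-\hat\theta\|^2\le 2d/t+2d/t_0\le4d/t_0 .$$
Choose $\rho$ with $4d/(t_0\rho^2)\le\delta/2$, and a $(\delta/\sqrt N)$-net $v_1,\dots,v_K$ of the ball of radius $\rho$. Set $q_i=\mathcal N(\hat\theta+v_i,I)$. Then (1) follows from Markov's inequality and the bound $\mathrm{TV}(\mathcal N(x,I)^N,\mathcal N(y,I)^N)\le\sqrt N\|x-y\|/2$.

In either case $\mathcal P$ is separable in total variation, so it is dominated by a probability measure $\nu$. Let $\mathcal A$ be the set of $(a_1,\dots,a_K)\in L^\infty(\nu^n)^K$ with $a_i\ge0$ and $\sum_ia_i=1$. This set is convex and weak-$*$ compact. Each $a\in\mathcal A$ defines a generator $G_a$ that outputs $q_i(X^{t_0})$ with probability $a_i(X)$. For a finitely supported prior $\Pi$, let
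$$f(a,\Pi)=\mathbb E\big[V_j(G_a(X),Z)-\alpha(V_j)\big].$$
The function $f$ is affine in each argument. It is weak-$*$ continuous in $a$, since it integrates each $a_i$ against a fixed function in $L^1(\nu^n)$.

Fix $\Pi$ and take $t$ from Algorithm 1. Let $\tilde Q$ be the first $q_i(X^{t_0})$ attaining the minimum in (1). It is a function of $X^t$, and is the output of some $G_a$. By Theorem 2 and (1),
$$\mathbb E\,V_j(\tilde Q,Z)\le\mathbb E\,V_j(\tilde Q,\tilde Z)+\Delta_n\le\mathbb E\,\alpha(V_j)+\delta+\Delta_n .$$
Hence $\sup_\Pi\min_af\le\Delta_n+\delta$. By Lemma 7, a single $a$ satisfies $f(a,\Pi)\le\Delta_n+\delta$ for all $\Pi$. Taking $\Pi$ to be a point mass completes the proof. $\square$

**Proof of the upper bound in Theorem 1.** We check that $\Delta_n\le\varepsilon/2$ once $n\ge C(n_1+N\log J)$. By Lemma 8, the quantity $N^2R_{\lceil n/2\rceil}/n$ is at most:

- $2N^2k/n^2$ for $\mathcal D_k$;
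- $2N^2\log(ek/N^2)/n$ for $\mathcal D_k$ when $k,n\ge N^2$;
- $N^2d/n^2$ for $\mathcal G_d$;
- $O(N^2n^{-(4\beta+d)/(2\beta+d)})$ for $\mathcal H_{\beta,d}$.

In each case the relevant bound is at most $\varepsilon^2/8$ for large $C$, and so is $N\log J/n$. Theorem 3 with $\delta=\varepsilon/2$ gives $n^\star=O(n_1+N\log J)$.

For any estimator $\hat P$ and any test, $\mathbb E\,V(\hat P,Z)-\alpha(V)\le\mathbb E\,\mathrm{TV}(P^N,\hat P^N)$. Pinsker's inequality and Lemma 8 then give $n^\star=O(n_\infty)$. The smaller of the two bounds is $O(\Psi)$. $\square$

## C Results and proofs omitted from Section 4

We consider sequences of problems with $N\to\infty$. A sequence of lists of tests is *successful* if the largest size tends to zero and
$$\inf_{\text{fabricators}}\ \sup_{P,j}\ \Pr(\text{test } j\text{ rejects})\to1 .$$
All $o(1)$ terms below are uniform over fabricators and over the null distribution $Q$.

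### C.1 The feature-based tests

An *$(s,h)$-cube* consists of a feature map and a family $(P_\sigma)_{\sigma\in\{\pm1\}^s}\subset\mathcal P$ with
$$\mathbb E_{P_\sigma}\phi=h\sigma/s,\qquad\mathrm{KL}(P_\sigma\|P_0)\le C_1h^2,$$
for some distribution $P_0$ and constant $C_1$. For a cell map we also require $h\le1$ and $P_\sigma(A_i)=1/s$. Our classes contain the following cubes.

- **$\mathcal D_k$, for $2s\le k$ and $h\le1$.** Use symbols $(i,\pm1)$, cells $A_i=\{(i,\pm1)\}$, and $\xi(i,y)=y$. Set $P_\sigma(i,y)=(1+h\sigma_iy)/(2s)$. Its $\chi^2$ divergence from the uniform law on these symbols is $h^2$.
- **$\mathcal G_d$, for $s\le d$.** Let $P_\sigma$ have mean $h\sigma/\sqrt s$, padded with zeros. Its KL divergence from $\mathcal N(0,I)$ is $h^2/2$.
- **$\mathcal H_{\beta,d}$, for $s=\ell^d$ and $h\le c_1\ell^{-\beta}$.** Fix a smooth $\psi$ compactly supported in $(0,1)^d$, odd about the center, with $\int|\psi|=1$. Let $\psi_i$ be its copy, with the same height, on the $i$th cell of the regular grid. Use the densities $1+h\sum_i\sigma_i\psi_i$ and $\xi=\sum_i\operatorname{sign}\psi_i$, with $\xi=0$ where all $\psi_i$ vanish. The perturbation has Hölder norm $O(h\ell^\beta)$, and the $\chi^2$ divergence from the uniform law is $h^2\int\psi^2$.

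**Lemma 2.** *Suppose $\mathcal P$ contains an $(s,h)$-cube with $s\to\infty$, $nh^2/s\to0$ and $mh^2/s\to\infty$.*

*(i) If $Nh^2/\sqrt s\to\infty$, the quadratic test is successful.*

*(ii) If $Nh^2\to\infty$, the $2^s$ directional tests are successful.*

*Proof.* Let $\mu_Q$ and $\Sigma_Q$ be the mean and covariance of $\phi$ under $Q\in\mathcal P$. For the Gaussian map, $\Sigma_Q=I/s$, and we set $q=1/s$. For a cell map, $\Sigma_Q\preceq\mathrm{diag}(Q(A_i))$, and we set $q=\sum_iQ(A_i)^2$. In both cases
$$\operatorname{tr}\Sigma_Q\le1,\qquad\|\Sigma_Q\|_F\le\sqrt q,\qquad e^\top\Sigma_Qe\le1\ \text{ for all }e\in\{\pm1\}^s.\tag{2}$$

*The fabricator's error.* Draw $\sigma$ uniformly and let $P=P_\sigma$. Then $I(\sigma;Y)\le C_1nh^2$. If $Y$ were independent of $\sigma$, Hoeffding's inequality would bound by $e^{-s/8}$ the probability that $\operatorname{sign}\bar Y\in\{\pm1\}^s$ differs from $\sigma$ in at most $s/4$ coordinates. By data processing for KL divergence, the actual probability is at most $8(C_1nh^2+\log2)/s=o(1)$. Each wrong sign gives a coordinate error of at least $h/s$. So with probability $1-o(1)$,
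$$\|\bar Y-\mu_P\|_1\ge h/4,\qquad\|\bar Y-\mu_P\|_2^2\ge h^2/(4s).\tag{3}$$

*Part (ii).* Under the null, (2) gives $\mathbb E\|\bar Y-\mu_Q\|_1\le\sqrt{s/m}$. Since $e$ is independent of $Z$, it also gives $\mathbb E|\langle e,\bar Z-\mu_Q\rangle|\le N^{-1/2}$. Each test therefore has size at most
$$8\big(\sqrt{s/m}+N^{-1/2}\big)/h=o(1).$$
Under $P_\sigma$, the test indexed by $\sigma$ has statistic $\|\bar Y-\mu_P\|_1-\langle e,\bar Z-\mu_P\rangle$. On the event (3), it accepts with conditional probability at most $8/(h\sqrt N)=o(1)$.

*Part (i).* Put $b=h^2/(8s)$ and recall that $\omega\to\infty$. We bound the size in two cases.

Suppose $q>2\omega/s$, which for large $\omega$ happens only with a cell map. Rejection requires $T\le q/2$. Applied to the cell frequencies, Lemma 5 bounds this probability by $16/(N'\sqrt q)$. This is $o(1)$ because $N\sqrt q\ge N/\sqrt s\ge\omega$.

Suppose instead $q\le2\omega/s$. Given $Y$, the vectors $\bar Z'-\bar Y$ and $\bar Z''-\bar Y$ are independent with mean $\mu_Q-\bar Y$. Their covariance has Frobenius norm at most $\tau=\sqrt{2\omega/s}/N'$, and $\tau/b=O(\omega^{-1/2})$. Also,
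$$\Pr\big(\|\bar Y-\mu_Q\|_2^2>b/2\big)\le2/(mb)=o(1).$$
By Lemma 5 the rejection probability is $o(1)$.

Under $P_\sigma$ we have $q=1/s$, so $\Pr(T>\omega/s)\le1/\omega$. On the event (3), $\|\bar Y-\mu_P\|_2^2\ge2b$. Lemma 5 shows that the test rejects with probability $1-o(1)$.

In both parts the rejection probability is averaged over $\sigma$, so some $\sigma$ attains it. $\square$

### C.2 The subspace test

**Lemma 3.** *Suppose $k/n\to\infty$ and $N^2\log(k/n)/n\to\infty$. For $m=2n$ and suitable parameters, Algorithm 3 is successful for $\mathcal D_k$.*

*Proof.* *Parameters.* Let
$$L=\lfloor\log_4(k/n)\rfloor,\qquad M=\min\big\{n,\lceil N\sqrt{n/L}\rceil\big\}.$$
Then $M4^L\le k$. Identify $[M]\times\mathbb F_2^{2L}$ with a subset of $[k]$, and have the test replace every other symbol by $(1,0)$. The hypotheses give $L\to\infty$ and
$$\frac M{N^2}\le\sqrt{\frac n{N^2L}}+\frac1{N^2}\to0,\qquad\frac{LM}n\ge\min\Big\{L,\sqrt{\frac{N^2L}{n}}\Big\}\to\infty .$$
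Choose $\kappa\to\infty$ with $\kappa=o(N)$ and $\kappa=o(LM/n)$. Set
$$u=\lceil\kappa m/M\rceil,\qquad\zeta=1/\kappa+2^{u-L},\qquad a=\sqrt{\zeta+1/N}.$$
Then $u\le2\kappa m/M=o(L)$. Hence $a\to0$, $\zeta/a\to0$ and $Na\to\infty$. Finally, $1/(1-p)\ge1+N'/(2M)$ implies
$$(1-p)/p\le2M/N'.\tag{4}$$

*Size of line 3.* Let $Y$ and $Z$ be i.i.d. from $Q$. The sets $C_t$ increase with $t$. If $Q(C_m)\le2a$, the number of redundant points equals
$$\sum_{t=1}^m\mathbf 1\{Y_t\in C_{t-1},\ Q(C_{t-1})\le2a\}.$$
This sum has expectation at most $2am$, so it reaches $m/4$ with probability at most $8a$. Given any $Y$ with $Q(C_m)>2a$, Chebyshev's inequality bounds by $2/(Na)$ the probability that at most $aN$ points of $Z$ lie in $C_m$. Line 3 therefore rejects with probability at most $8a+2/(Na)=o(1)$.

*Size of line 4.* Condition on $Z'$ and put $x=Q(B)$. By independence, Markov's inequality and (4), the rejection probability is at most
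$$\frac{16x}{p}(1-x)^{N'}\le\frac{16}{pN'}\le\frac{16}{N'}+\frac{32M}{N'^2}=o(1).$$

*The hard distributions.* Draw independent uniform Lagrangian subspaces $S_1,\dots,S_M$. Let $P$ choose $g$ uniformly and then $v$ uniformly from $S_g$.

For any $Y$, at most $m/u$ groups contain $u$ or more of its points. In each other group, the span of its vectors covers at most a fraction $2^{u-L}$ of $S_g$. Hence $P(C_m)\le\zeta$, and more than $aN$ points of $Z$ lie in $C_m$ with probability at most $\zeta/a=o(1)$.

Let $\mathcal E$ be the event that fewer than $m/4$ points of $Y$ are redundant. Outside $\mathcal E$, line 3 rejects except with probability $o(1)$. It remains to show that the probability that $\mathcal E$ holds and line 4 does not reject is $o(1)$.

*Many points leave the subspaces.* Each group has at most $u$ nonredundant points, and their vectors are linearly independent. Let $E_g$ be the span of the training vectors in group $g$, so that $\sum_g\dim E_g\le n$. A nonredundant point $(g,v)$ with $v\in S_g$ is of one of three types.

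1. It has $v\in E_g$. By linear independence there are at most $n=m/2$ such points.
2. It has $\dim E_g>L/2$. There are at most $m/L$ such groups, and so at most $mu/L=o(m)$ such points.
3. It has $\dim E_g\le L/2$ and $v\in S_g\setminus E_g$.

Given $(X,Y)$, the subspace $S_g$ is uniform among the Lagrangian subspaces containing $E_g$. By Lemma 4, the expected number of points of the third type is at most $m2^{-L/2}$.

On $\mathcal E$ there are more than $3m/4$ nonredundant points. So, outside an event of probability $o(1)$, $\mathcal E$ implies that at least $m/8$ of them have $v\notin S_g$. Call these points *wrong*.

*Wrong points cause conflicts.* Condition on the subspaces and on $Y$, and suppose there are $w\ge m/8$ wrong points. Genuine points never conflict, so no point of $Z''$ lies in $B$.

If $(g,v)$ is wrong, then $v\notin S_g^\perp$, so $[v,\cdot]$ equals $1$ on exactly half of $S_g$. Thus $(g,v)\in B$ with probability exactly $p$. For wrong points in different groups, the indicators of these events have covariance
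$$(1-1/M)^{N'}-(1-1/(2M))^{2N'}\le0.$$
Each group has at most $u$ wrong points. The number of wrong points in $B$ therefore has mean $wp$ and variance at most $wup(1-p)$. By Chebyshev's inequality and (4), it is below $wp/2$ with probability at most
$$\frac{4u(1-p)}{wp}\le\frac{64uM}{mN'}\le\frac{128\kappa}{N'}=o(1).$$
Since $wp/2\ge pm/16$, line 4 rejects otherwise. The rejection probability averaged over the subspaces is thus $1-o(1)$, and some choice of subspaces attains it. $\square$

### C.3 Proof of Theorem 4

Suppose the theorem fails for some $\delta$. Then there is a sequence of problems, none admitting the required tests, with $N\to\infty$, $n/\Psi\to0$ and $m/n\to\infty$. Along it, $k\to\infty$ for $\mathcal D_k$ and $d\to\infty$ for $\mathcal G_d$.

Replace $n$ by $\max\{n,\lfloor\sqrt{\min(m,\Psi)}\rfloor\}$. This preserves these properties, because a fabricator can ignore samples, and it ensures $n\to\infty$. We reach a contradiction by finding at most $J$ successful tests along a subsequence.

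Define
$$s_{\max}=\begin{cases}\min\{\lfloor k/2\rfloor,n\}&\text{for }\mathcal D_k,\\ d&\text{for }\mathcal G_d,\\ n^{d/(2\beta+d)}&\text{for }\mathcal H_{\beta,d}.\end{cases}$$
Then $s_{\max}\to\infty$. If $s\le s_{\max}$ and $h^2=\lambda s/n$ with $\lambda\to0$, the class eventually contains an $(s,h)$-cube. Here $s$ is rounded down to an integer, or to a $d$th power for $\mathcal H_{\beta,d}$, which changes it by at most a constant factor. Letting $\lambda\to0$ slowly enough, Lemma 2 gives:

- **(a)** One test is successful if $N\sqrt{s_{\max}}/n\to\infty$.
- **(b)** At most $J$ tests are successful if $s=\min\{s_{\max},\log_2J\}$ satisfies $s\to\infty$ and $Ns/n\to\infty$.

Pass to a subsequence on which $\Psi/n_1$ either diverges or is bounded.

If it diverges, then $J\to\infty$ because $n_1\ge N$. Moreover $n=o(N\log J)$ and $n=o(n_\infty)$. For each class, the last relation gives $Ns_{\max}/n\to\infty$. So (b) applies.

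If it is bounded, then $n=o(n_1)$. For $\mathcal G_d$ and $\mathcal H_{\beta,d}$, this is the condition in (a). For $\mathcal D_k$, pass to a further subsequence on which $k/n$ is bounded or diverges.

When $k/n$ is bounded, $s_{\max}$ is of order $k$. Since $n_1\le2N\sqrt k$ for all $k$, (a) applies.

When $k/n\to\infty$, we claim that $N^2\log(k/n)/n\to\infty$. For $k\le N^2$ this holds because $n=o(k)$. For $k>N^2$, the inequality $\log(ex)\le x$ at $x=n/N^2$ gives
$$\frac{N^2\log(k/n)}n=\frac{n_1}n-\frac{\log(ex)}x\ge\frac{n_1}n-1\to\infty .$$
Lemma 3 then applies to the first $2n$ points of $Y$. $\square$

## D Proof omitted from Section 5

**Proof of Proposition 1.** (a) Let $P$ be uniform on a uniformly random subset of $[k]$ of size $s=\lceil\sqrt{nk}\rceil$. Let $A$ be the part of this subset not seen in $X$. Then $P(A)\ge1-n/s$. Given $X$, each unseen symbol lies in $A$ with probability at most $s/k$, so $G(X)$ assigns $A$ expected mass at most $s/k$. The expected distance is at least $1-n/s-s/k\ge1-3\sqrt{n/k}$.

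(b) Fix $N\ge N_0$. Since $n_1\to\infty$ as $k\to\infty$, Theorem 4 gives, for each $n$, a test $V_n$ of size at most $\delta$ on a finite alphabet $A_n$ that defeats generators with $n$ samples. Take the $A_n$ to be disjoint subsets of $\mathbb N$. Extend $V_n$ to $\mathbb N$ by mapping all other symbols to one element of $A_n$.

The combined test runs $V_n$ if all of $Z$ lies in $A_n$, and accepts if there is no such $n$. For $P$ supported on $A_n$ it agrees with $V_n$, which gives the rejection claim. Under a correct model $Q$, at most one block has mass above $1/2$, and it contributes at most $\delta$ to the size. The other blocks contribute at most $\sum Q(A_n)^N\le2^{1-N}$. $\square$

## E Proofs of technical results

**Lemma 4.** *Let $E\subseteq E^\perp$ be a subspace of $\mathbb F_2^{2L}$ of dimension $r<L$, and let $S$ be uniform among the Lagrangian subspaces containing $E$. For each $v\notin E$, $\Pr(v\in S)\le2^{r-L}$.*

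*Proof.* Since $S\subseteq E^\perp$, we may assume $v\in E^\perp$. The quotient $S/E$ is a uniform Lagrangian subspace of the symplectic space $E^\perp/E$, which has dimension $2(L-r)$. The symplectic group acts transitively on nonzero vectors. The probability is therefore $(2^{L-r}-1)/(4^{L-r}-1)\le2^{r-L}$. $\square$

**Lemma 5.** *Let $U,U'$ be independent random vectors with mean $\mu$ and covariance $\Lambda$, where $\|\Lambda\|_F\le\tau$. Let $b>0$. If $\|\mu\|^2\le b/2$, then $\Pr(\langle U,U'\rangle\ge b)\le8\tau/b$. If $\|\mu\|^2\ge2b$, then $\Pr(\langle U,U'\rangle\le b)\le8\tau/b$.*

*Proof.* We may assume $\tau\le b$. The inner product has mean $\|\mu\|^2$ and variance
$$2\mu^\top\Lambda\mu+\|\Lambda\|_F^2\le2\tau\|\mu\|^2+\tau^2.$$
Apply Chebyshev's inequality with deviation $b/2$ in the first case and $\|\mu\|^2/2$ in the second. $\square$

## F Known results

**Lemma 6** (Guo, Shamai and Verdú [17]). *Let $\theta\in\mathbb R^d$ have finite second moment, and let $O_x=\sqrt x\,\theta+\eta$ with $\eta\sim\mathcal N(0,I)$ independent of $\theta$. Then $\mathrm{mmse}(x)=\mathbb E\|\theta-\mathbb E[\theta\mid O_x]\|^2$ is nonincreasing, and $I(\theta;O_x)=\frac12\int_0^x\mathrm{mmse}(y)\,dy$.*

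**Lemma 7** (Fan [18]). *Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be convex. If $f:\mathcal A\times\mathcal B\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal B}f=\sup_{\mathcal B}\min_{\mathcal A}f$.*

**Lemma 8.** *For $t\ge1$, there are estimators with values in the class whose worst-case KL risk is at most $\log(1+\frac{k-1}{t+1})$ for $\mathcal D_k$, $d/(2t)$ for $\mathcal G_d$, and $O(t^{-2\beta/(2\beta+d)})$ for $\mathcal H_{\beta,d}$.*

*Proof.* For $\mathcal D_k$, use $\hat P(x)=(c_x+1)/(t+k)$, where $c_x$ is the count of $x$. The bound follows from Jensen's inequality and $\mathbb E[1/(c_x+1)]\le1/((t+1)P(x))$. For $\mathcal G_d$, use the sample mean. For $\mathcal H_{\beta,d}$, the stated rate is the classical squared $L^2$ rate [19]. Projecting onto this closed convex class does not increase the error, and $\mathrm{KL}(f\|\hat f)\le2\|f-\hat f\|_2^2$ because $\hat f\ge1/2$. $\square$
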